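# A counting proof of convergence and complexity for elastically safeguarded augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, De Marchi, and Mehlitz recently studied global convergence and worst-case complexity of an augmented Lagrangian method whose multiplier safeguard may grow. We derive both from one application of the pigeonhole principle: on any set of iterations where the problem data are bounded, the stopping test fails at most an explicit number of times. Applied to a convergent subsequence, this gives their stationarity theorems under the same or weaker assumptions, without the usual case distinction on the penalty parameter. Applied to an interval of indices, it gives the complexity theorem. The iteration bound printed in their paper is false as it stands. We prove a corrected bound of the same order and show that our count can be attained.

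**AMS MSC.** 65K05, 65Y20, 90C30.

## 1 Introduction

Let $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$, and $h\colon\mathbb R^n\to\mathbb R^\ell$ be continuously differentiable, and consider

$$
\operatorname*{minimize}_x\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0. \tag{NLP}
$$

A safeguarded augmented Lagrangian method (ALM) for (NLP) takes its multiplier estimates from a fixed compact set. In the elastic variant, this set is dilated whenever the penalty parameter is reduced.

Birgin, De Marchi, and Mehlitz [3] present two main results on the elastic method. The first says that feasible accumulation points are approximately stationary, and that accumulation points satisfying a qualification condition are Karush–Kuhn–Tucker (KKT) points [3, §§3.2–3.3]. The second bounds the number of iterations until an approximate KKT point or a certificate of local infeasibility appears [3, Thm 4.1].

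As in the earlier theory for fixed safeguards, the two results are proved separately. The convergence proofs repeatedly ask whether the penalty parameter tends to zero and argue differently in the two cases. The complexity proof then starts afresh with quantitative estimates.

**Contribution.** We replace both arguments by Theorem 3.1. Its proof labels each iteration by the number of penalty reductions so far and by the order of magnitude of the residual. Labels never repeat, and only finitely many are available to iterations that fail the stopping test. Since the iterations being counted need not be consecutive, the theorem also applies to subsequences.

This removes the case distinction on the penalty parameter, the separate proofs of [3, Lems 3.1 and 3.2], and the perturbed feasibility measure used for [3, Thm 4.1]. Our proofs rely on no outside result.

The stationarity theorems are recovered in full. The complexity theorem cannot be recovered literally, because Example 4.3 refutes its printed bound. We keep its hypotheses and stopping test and correct the bound, see Theorem 4.1 and Remark 4.2. The variant with globally minimized subproblems [3, §3.1] is not treated.

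**Outline.** Section 2 recalls the method. Section 3 proves the counting theorem and deduces convergence. Section 4 deduces the complexity bound and examines its sharpness, and Section 5 concludes.

### 1.1 Literature review

**Rigid and elastic safeguards.** The convergence theory for fixed safeguards is developed in [1, 5]. Elastic safeguards were introduced for convex composite problems by De Marchi, Hoheisel, and Mehlitz [8, §6] and carried over to (NLP) in [3].

**Qualification conditions.** Convergence under the extended Mangasarian–Fromovitz constraint qualification (MFCQ) appears in [2, 10], and under strong quasinormality in [4]. Section 3.2 uses two standard devices from this literature: viewing the constraint violation as a singular multiplier, and normalizing an unbounded multiplier sequence.

**Complexity analysis.** The closest earlier argument is that of Birgin and Martínez [6, Thm 3.5], which [3, Thm 4.1] follows. The pointwise estimates in our proof are a shortened form of theirs, see also [6, Lems 3.1 and 3.4]. The idea of multiplying the number of penalty reductions by the time between reductions is theirs as well. They bound the first iteration that passes the test, which says nothing about a prescribed accumulation point. Grapiglia and Yuan [9] also bound the first such iteration, for another ALM, treating bounded and unbounded penalties separately. We count all failing iterations instead. Counts of that kind are familiar from unconstrained optimization, see, e.g., [7].

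### 1.2 Notation

We write $\mathbb N=\{0,1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Maxima of vectors are taken componentwise, and $v_+:=\max\{0,v\}$. Convergence along an infinite set $K\subseteq\mathbb N$ is written $x^k\to_K\bar x$. Infeasibility is measured by

$$
\theta(x):=\max\{\|g(x)_+\|_\infty,\|h(x)\|_\infty\},\qquad
\mathcal F(x):=\tfrac12\|g(x)_+\|^2+\tfrac12\|h(x)\|^2 .
$$

Note that $\nabla\mathcal F(x)=g'(x)^\top g(x)_++h'(x)^\top h(x)$.

## 2 Augmented Lagrangian framework

The Lagrangian and the augmented Lagrangian with penalty parameter $\upsilon>0$ are

$$
\begin{aligned}
\mathcal L(x,\mu,\lambda)&:=f(x)+\langle\mu,g(x)\rangle+\langle\lambda,h(x)\rangle,\\
\mathcal L^{\rm a}_\upsilon(x,\mu,\lambda)&:=f(x)+\tfrac1{2\upsilon}\|(g(x)+\upsilon\mu)_+\|^2+\tfrac1{2\upsilon}\|h(x)+\upsilon\lambda\|^2 .
\end{aligned}
$$

A feasible point $\bar x$ is *stationary* with multiplier $(\mu,\lambda)$ if $\nabla_x\mathcal L(\bar x,\mu,\lambda)=0$, $\mu\ge0$, and $\mu^\top g(\bar x)=0$. It is *approximately stationary* [5, Def. 3.1] if there are sequences $x^k\to\bar x$, $\mu^k\ge0$, and $\lambda^k$ with $\nabla_x\mathcal L(x^k,\mu^k,\lambda^k)\to0$ and $\max\{g(x^k),-\mu^k\}\to0$.

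The following is [3, Alg. 2.2], with the slack variable eliminated and the subproblems solved to approximate stationarity.

> **Algorithm 2.1** (ALM with elastic safeguard).
>
> *Data:* $\upsilon_0>0$; nonempty compact sets $Y^g\subseteq\mathbb R^m$ and $Y^h\subseteq\mathbb R^\ell$; $\tau,\gamma\in(0,1)$; $\eta\in(\gamma,\sqrt\gamma)$; tolerances $\varepsilon_k\ge0$.
>
> Set $V_{-1}:=+\infty$ and $\varrho_0:=1$. For $k=0,1,2,\dots$:
>
> 1. Select $\hat\mu^k\in\varrho_kY^g$ and $\hat\lambda^k\in\varrho_kY^h$.
> 2. Find $x^k$ with $\|\nabla_x\mathcal L^{\rm a}_{\upsilon_k}(x^k,\hat\mu^k,\hat\lambda^k)\|\le\varepsilon_k$.
> 3. Set $\mu^k:=(\hat\mu^k+g(x^k)/\upsilon_k)_+$ and $\lambda^k:=\hat\lambda^k+h(x^k)/\upsilon_k$.
> 4. Set $V_k:=\max\{\|\max\{g(x^k),-\upsilon_k\hat\mu^k\}\|,\ \|h(x^k)\|\}$.
> 5. If $V_k\le\tau V_{k-1}$, set $(\upsilon_{k+1},\varrho_{k+1}):=(\upsilon_k,\varrho_k)$. Otherwise perform a *reduction*: $(\upsilon_{k+1},\varrho_{k+1}):=(\gamma\upsilon_k,\eta\varrho_k/\gamma)$.

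From now on, all sequences are generated by Algorithm 2.1. Steps 2 and 3 give

$$
\|\nabla_x\mathcal L(x^k,\mu^k,\lambda^k)\|\le\varepsilon_k,\qquad\mu^k\ge0. \tag{2.1}
$$

Let $u_k$ be the number of reductions in iterations $0,\dots,k-1$. Let $R_g$ and $R_h$ be the largest norms of elements of $Y^g$ and $Y^h$. Steps 1 and 5 give

$$
\upsilon_k=\upsilon_0\gamma^{u_k},\qquad
\|\upsilon_k\hat\mu^k\|\le\upsilon_0\eta^{u_k}R_g,\qquad
\|\upsilon_k\hat\lambda^k\|\le\upsilon_0\eta^{u_k}R_h. \tag{2.2}
$$

We use only $0<\eta<1$, so everything below also holds for the rigid safeguard $\eta=\gamma$.

## 3 Convergence analysis

We begin with the counting theorem. It concerns an arbitrary set $K\subseteq\mathbb N$ and nonnegative constants such that, for all $k\in K$,

$$
\varepsilon_k\le\bar\varepsilon,\quad
\|\nabla f(x^k)\|\le c_f,\quad
\|g'(x^k)\|\le c_g,\quad
\|h'(x^k)\|\le c_h,\quad
V_k\le c_{\rm big}. \tag{3.1}
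$$

We abbreviate $c_{\rm sg}:=c_gR_g+c_hR_h$.

**Theorem 3.1.** *Let (3.1) hold on $K$, let $\delta,\delta_{\rm low}>0$, and let $M,P\in\mathbb N$ be so large that*

$$
\tau^Mc_{\rm big}\le\delta,\qquad
\upsilon_0\eta^PR_g\le\delta,\qquad
\upsilon_0\gamma^P(c_f+\bar\varepsilon)+\upsilon_0\eta^Pc_{\rm sg}\le\delta_{\rm low}. \tag{3.2}
$$

*Then, with at most $MP+1$ exceptions, every $k\in K$ satisfies both*

$$
g_i(x^k)<-\delta\implies\mu_i^k=0\qquad(i=1,\dots,m) \tag{C}
$$

*and*

$$
\theta(x^k)\le\delta\quad\text{or}\quad\|\nabla\mathcal F(x^k)\|\le\delta_{\rm low}. \tag{F}
$$

*Proof.* We first show that every exception $k$ has $V_k>\delta$ and $u_k<P$.

If (C) fails for some $i$, then $\mu_i^k>0$, so $-\upsilon_k\hat\mu_i^k<g_i(x^k)<-\delta$. Hence $V_k\ge|g_i(x^k)|>\delta$. Moreover, $\upsilon_0\eta^{u_k}R_g>\delta$ by (2.2), so $u_k<P$.

If (F) fails, then $V_k\ge\theta(x^k)>\delta$. By Step 3, the vectors $g(x^k)_+$ and $h(x^k)$ differ from $\upsilon_k\mu^k$ and $\upsilon_k\lambda^k$ by at most $\|\upsilon_k\hat\mu^k\|$ and $\|\upsilon_k\hat\lambda^k\|$ in norm. Thus (2.1) and (2.2) give

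$$
\begin{aligned}
\delta_{\rm low}<\|\nabla\mathcal F(x^k)\|
&\le\upsilon_k\|g'(x^k)^\top\mu^k+h'(x^k)^\top\lambda^k\|+c_g\|\upsilon_k\hat\mu^k\|+c_h\|\upsilon_k\hat\lambda^k\|\\
&\le\upsilon_0\gamma^{u_k}(c_f+\bar\varepsilon)+\upsilon_0\eta^{u_k}c_{\rm sg},
\end{aligned}
$$

and again $u_k<P$.

Now we count. At most one index has $u_k<P\le u_{k+1}$. Every other exception $k$ has a label $(a,b)\in\{0,\dots,P-1\}\times\{0,\dots,M-1\}$ defined by

$$
u_{k+1}=a,\qquad\tau^{b+1}c_{\rm big}<V_k\le\tau^bc_{\rm big}.
$$

If $j<k$ share $a$, then no reduction occurs in iterations $j+1,\dots,k$. Hence $V_k\le\tau V_j$, and they cannot share $b$. So each of the $MP$ labels is used at most once. $\square$

### 3.1 Approximate stationarity

Taking for $K$ the indices of a convergent subsequence yields [3, Thms 3.6 and 3.8], which are assertions (b) and (c) below.

**Theorem 3.2.** *Let $\{\varepsilon_k\}$ be bounded, and let $x^k\to_K\bar x$.*

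*(a) If $g_i(\bar x)<0$, then $\mu_i^k=0$ for all large $k\in K$.*

*(b) We have $\nabla\mathcal F(\bar x)=0$.*

*(c) If $\varepsilon_k\to0$ and $\bar x$ is feasible, then $\bar x$ is approximately stationary.*

*Proof.* Continuity and $V_k\le\|g(x^k)\|+\|h(x^k)\|+\upsilon_0R_g$ provide constants for which (3.1) holds on $K$. By Theorem 3.1, for every choice of $\delta=\delta_{\rm low}>0$, conditions (C) and (F) hold for all large $k\in K$.

Condition (C) with $\delta<-g_i(\bar x)$ gives (a). Condition (F), with $\delta$ arbitrarily small, gives $\theta(\bar x)=0$ or $\nabla\mathcal F(\bar x)=0$. The former implies the latter, which proves (b).

For (c), in view of (2.1), we only need $\max\{g_i(x^k),-\mu_i^k\}\to_K0$ for each $i$. If $g_i(\bar x)<0$, this follows from (a). If $g_i(\bar x)=0$, it follows from $\mu_i^k\ge0$. $\square$

### 3.2 Qualification conditions

Write $G:=(g,h)$, $y:=(\mu,\lambda)$, and $y^k:=(\mu^k,\lambda^k)$, with components indexed by $s=1,\dots,m+\ell$. In this notation, the two conditions used in [3, §3.3] read as follows.

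**Definition 3.3.** Let $\bar x\in\mathbb R^n$, feasible or not. A *singular multiplier* at $\bar x$ is a vector $y=(\mu,\lambda)\ne0$ with $G'(\bar x)^\top y=0$, $\mu\ge0$, and $\mu_i=0$ whenever $g_i(\bar x)<0$.

1. *Extended MFCQ* holds at $\bar x$ if there is no singular multiplier.
2. *Extended strong quasinormality* holds at $\bar x$ if there is no singular multiplier $y$ such that each function $y_sG_s$ with $y_s\ne0$ takes a positive value in every neighborhood of $\bar x$.

The first condition implies the second. The second is combined with the following property of a subsequence $x^k\to_K\bar x$.

> **(A)** For each $s$ and each $\sigma\in\{-1,1\}$ such that $\{\sigma y_s^k\}_{k\in K}$ is unbounded above, $\sigma G_s$ takes a positive value in every neighborhood of $\bar x$.

For such $s$ and $\sigma$, the assumption made in [3, §3.3] supplies infinitely many $k\in K$ with $\sigma G_s(x^k)>0$. It therefore implies (A), and the next result contains both theorems of that subsection.

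**Theorem 3.4.** *Let $\varepsilon_k\to0$ and $x^k\to_K\bar x$. Assume either extended MFCQ at $\bar x$, or extended strong quasinormality at $\bar x$ together with (A). Then $\bar x$ is feasible and $\{y^k\}_{k\in K}$ is bounded. Moreover, $\bar x$ is stationary, with every accumulation point of $\{y^k\}_{k\in K}$ as a multiplier.*

*Proof.* If $\bar x$ were infeasible, then $y:=(g(\bar x)_+,h(\bar x))$ would be a singular multiplier by Theorem 3.2(b), with $y_sG_s(\bar x)=y_s^2$ for all $s$. Either qualification condition excludes this.

Suppose that $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to y$ along an infinite subset of $K$. Dividing (2.1) by $\|y^k\|$ and using Theorem 3.2(a), we see that $y$ is a singular multiplier. This contradicts extended MFCQ. If $y_s\ne0$, then $\operatorname{sgn}(y_s)\,y_s^k\to+\infty$ along that subset, so under (A) it also contradicts extended strong quasinormality.

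Thus $\{y^k\}_{k\in K}$ is bounded. The last assertion follows by passing to the limit in (2.1) and Theorem 3.2(a). $\square$

**Remark 3.5.** Property (A) is automatic in the following common situation. Let the whole sequence $\{x^k\}$ converge to $\bar x$, let $Y^g=[0,\mu_{\max}]$, and let $Y^h$ be a box containing $0$. For $k\ge1$, let $\hat\mu^k$ and $\hat\lambda^k$ be the projections of $\mu^{k-1}$ and $\lambda^{k-1}$ onto $\varrho_kY^g$ and $\varrho_kY^h$.

If $g_i\le0$ near $\bar x$, then $0\le\mu_i^k\le\hat\mu_i^k\le\mu_i^{k-1}$ for large $k$. If $\sigma h_j\le0$ near $\bar x$, then $\sigma\lambda_j^k\le\sigma\hat\lambda_j^k\le(\sigma\lambda_j^{k-1})_+$ for large $k$. In both cases the sequence in question is bounded above, which proves (A).

This monotonicity argument is used in [3, §3.3] for inequalities, while elastic projection for equalities is left open there. With (A) in place of the assumption of [3], the conclusion of Theorem 3.4 holds for equalities too.

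## 4 Complexity analysis

Fix $\epsilon,\delta>0$ and $\delta_{\rm low}\in(0,\delta]$. Call iteration $k$ *terminal* if one of the two mutually exclusive alternatives of [3, Thm 4.1] holds:

(i) $\|\nabla_x\mathcal L(x^k,\mu^k,\lambda^k)\|\le\epsilon$, $\mu^k\ge0$, $\theta(x^k)\le\delta$, and (C) is satisfied;

(ii) $\|\nabla\mathcal F(x^k)\|\le\delta_{\rm low}$ and $\theta(x^k)>\delta$.

**Theorem 4.1.** *Let $N\in\mathbb N$, and let (3.1) hold for all $k\ge N$ with $\bar\varepsilon:=\min\{\epsilon,\delta_{\rm low}/4\}$. Let $M,P\in\mathbb N$ satisfy (3.2). Then all but at most $MP+1$ iterations $k\ge N$ are terminal. In particular, there is a terminal iteration*

$$
k\le N_{\rm out}:=N+MP+1. \tag{4.1}
$$

*Proof.* Apply Theorem 3.1 with $K=\{N,N+1,\dots\}$, and let $k\in K$ satisfy (C) and (F). If $\theta(x^k)\le\delta$, then (2.1) and (C) give (i). Otherwise, (F) gives (ii). $\square$

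**Remark 4.2.** For positive constants, (3.2) holds with $M:=\lceil L\rceil_+$ and $P:=(N_{\rm pen})_+$, where $L:=\log(\delta/c_{\rm big})/\log\tau$ and

$$
N_{\rm pen}:=\left\lceil\max\left\{
\frac{\log\frac{\delta_{\rm low}}{2\upsilon_0c_{\rm sg}}}{\log\eta},\
\frac{\log\frac{\min\{1,\delta_{\rm low}/(4c_f)\}}{\upsilon_0}}{\log\gamma},\
\frac{\log\frac{\delta}{\upsilon_0R_g}}{\log\eta}\right\}\right\rceil .
$$

Indeed, the first two entries make each summand in the last inequality of (3.2) at most $\delta_{\rm low}/2$. The third entry gives the middle inequality.

The bound printed in [3, Thm 4.1] is $\lceil\max\{N,LN_{\rm pen}\}\rceil$, with $\upsilon_0$ absent from the first entry of $N_{\rm pen}$. Ours differs in three ways:

- It has a sum in place of the maximum, as does [6, Thm 3.5].
- It rounds each factor up to a nonnegative integer before multiplying, and it counts the iteration after the last reduction.
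- It keeps the factor $\upsilon_0$ from (2.2), which the proof in [3] drops. For $\upsilon_0\le1$, this does not increase $N_{\rm pen}$.

For $\delta=\delta_{\rm low}=\epsilon$, both bounds are of order $N+\log^2(1/\epsilon)$.

The total count in [3, Thm 4.2] follows with the corrected $N_{\rm out}$, by the same summation as there. Suppose that iteration $k$ costs at most $c_{\rm in}(\upsilon_k\varepsilon_k)^{-2}$ and that $\varepsilon_k\ge\gamma_\varepsilon^k\varepsilon_0>0$. Since $\upsilon_k\ge\gamma^k\upsilon_0$, the total cost is at most $c_{\rm in}(\upsilon_0\varepsilon_0)^{-2}\sum_{k=0}^{N_{\rm out}}(\gamma\gamma_\varepsilon)^{-2k}$.

The next example shows that the printed bound fails even for a linear program.

**Example 4.3.** Let $n=m=\ell=1$, $f(x)=h(x)=x$, and $g\equiv-1$. Take $\upsilon_0=1$, $Y^g=[0,1]$, $Y^h=[-1,1]$, and $\epsilon=\delta=\delta_{\rm low}=1/2$. Select $\hat\mu^k=\hat\lambda^k=0$ for all $k$, and let

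$$
(\varepsilon_k,x^k):=\begin{cases}(1,0)&\text{if }k<N,\\(0,-\upsilon_k)&\text{if }k\ge N.\end{cases}
$$

The gradient in Step 2 equals $1+x^k/\upsilon_k$, so this is a run of Algorithm 2.1. We have $V_k=|x^k|$, and all hypotheses of [3, Thm 4.1] hold with $c_f=c_g=c_h=c_{\rm big}=1$.

For $k<N$, the point $x^k$ is feasible and $\nabla_x\mathcal L(x^k,\mu^k,\lambda^k)=1$, so $k$ is not terminal. No reduction occurs in these iterations, and hence $x^N=-1$. Then $\theta(x^N)=|\nabla\mathcal F(x^N)|=1$, so $N$ is not terminal either. However, the printed bound equals $N$ once $N$ is large.

The count in Theorem 3.1, on the other hand, cannot be lowered.

**Example 4.4.** Fix $\upsilon_0,\tau,\gamma,\eta$, the tolerances of Theorem 4.1, and constants $c_f,c_{\rm sg}>0$ and $c_{\rm big}>\delta$. Take $Y^g=\{0\}$. Let $M,P\in\mathbb N$ be minimal with (3.2), and suppose that $P\ge1$.

Choose $c_h\ge\upsilon_0(c_f+\bar\varepsilon+c_{\rm sg})/\delta$, and let $Y^h=[-R_h,R_h]$ with $R_h=c_{\rm sg}/c_h$. Let $\varphi$ be a polynomial with $\varphi(j)=\tau^jc_{\rm big}$ and $\varphi'(j)=0$ for $j=0,\dots,M-1$. On $\mathbb R^2$, consider

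$$
f(x)=-c_fx_1,\qquad g(x)=\varphi(x_2),\qquad h(x)=c_hx_1 .
$$

Let $\varepsilon_k=\bar\varepsilon$ for $k\le MP$ and $\varepsilon_k=0$ afterwards. With $\beta_k:=\upsilon_k(c_f+\varepsilon_k)+\upsilon_k\varrho_kc_{\rm sg}$, select

$$
\hat\mu^k=0,\qquad\hat\lambda^k=-\varrho_kR_h,\qquad x^k=(\beta_k/c_h^2,\ k\bmod M).
$$

The gradient in Step 2 is $(\varepsilon_k,0)$, so this is a run of the algorithm, and $\nabla\mathcal F(x^k)=(\beta_k,0)$. The choice of $c_h$ and the minimality of $M$ give $|h(x^k)|\le\delta<g(x^k)$. Therefore

$$
V_k=\theta(x^k)=\tau^{k\bmod M}c_{\rm big}>\delta .
$$

Thus (3.1) holds for all $k$, and reductions occur exactly at $k=M,2M,\dots$. For $k\le MP$, we get $u_k<P$, and so $\beta_k>\delta_{\rm low}$ by the minimality of $P$. The $MP+1$ iterations $0,\dots,MP$ all violate (F), and none is terminal. Hence (4.1) is attained with $N=0$.

## 5 Conclusions

Global convergence and worst-case complexity of the elastically safeguarded ALM follow from the same count, applied once to a subsequence and once to an interval of indices. The argument also covers rigid safeguards and never needs to know whether the penalty parameter tends to zero. It bounds the total number of iterations that fail the stopping test once the subproblem tolerance is small, and that bound can be attained.
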